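# Dynamic Progressive Hedging with Unbounded, Vanishing and Oscillating Weights for Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scenario decomposition methods depend on a penalty weight that is often adjusted during the run. Lagos proved that the Dynamic Progressive Hedging Algorithm (DPHA) converges when its weights $\alpha_\nu$ are non-decreasing and bounded. For stochastic linear programs with finitely many scenarios and an optimal solution, we relax both hypotheses and obtain a rate. There is a number $\theta<1$, determined by the constraint matrices and the scenario probabilities alone, such that the primal iterates converge whenever $\alpha_{\nu+1}\ge\theta\alpha_\nu$. The limit is optimal if $\sum\alpha_\nu$ and $\sum 1/\alpha_\nu$ diverge. If, in addition, the weights are bounded or satisfy $\alpha_{\nu+1}\le\alpha_\nu/\theta$, then the primal and dual iterates converge to optimal solutions with error $O(\theta^\nu)$. For non-decreasing weights we find the exact condition: both sequences converge to optimal solutions on every such program if and only if $\sum1/\alpha_\nu=\infty$ and $\alpha_\nu^{1/\nu}\to1$, and the convergence is then linear. An example shows that $\theta$ cannot be chosen independently of the matrices.

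**Keywords:** stochastic linear programming, progressive hedging, variable penalty, linear convergence

## 1 Introduction

Planning models in transportation, energy and production commonly describe uncertainty by a finite list of scenarios. The Progressive Hedging Algorithm (PHA) of Rockafellar and Wets [21] solves the scenarios separately and draws their decisions together with multipliers and a quadratic penalty. A good weight for the penalty is rarely known beforehand, so implementations change it as they go.

Lagos [13] calls the resulting method the Dynamic Progressive Hedging Algorithm (DPHA). His Theorem 1 states that its primal and dual iterates converge to optimal solutions if the weights are non-decreasing and bounded. We study how much of this hypothesis is needed for linear models.

### 1.1 Preliminaries

There are $K$ scenarios, with probabilities $p_k>0$. Let $\mathcal X\subseteq\mathbb R^N$ and $\mathcal Y$ be the sets of first-stage and second-stage decisions. The problem solved by the DPHA is

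$$\min\Big\{\sum_k p_kF_k^c(x_k)\ :\ x_1=\dots=x_K\in\operatorname{conv}(\mathcal X)\Big\},\tag{1}$$

where $F_k^c(x)=\min\{c_k^\top w: W_kw\ge h_k-T_kx,\ w\in\operatorname{conv}(\mathcal Y)\}$.

**Assumption 1.** *The sets $\operatorname{conv}(\mathcal X)$ and $\operatorname{conv}(\mathcal Y)$ are polyhedra, and (1) has an optimal solution, with finite value $F_{\rm opt}$.*

The first part holds whenever $\mathcal X$ and $\mathcal Y$ are mixed-integer linear sets with rational data [18]. An *instance* always means a problem satisfying Assumption 1.

We give $\mathbb R^{KN}$ the inner product $\langle u,u'\rangle=\sum_kp_ku_k^\top u_k'$ and its norm $\|\cdot\|$. Let $\mathcal V$ be the subspace of implementable vectors $(x,\dots,x)$, identified with $\mathbb R^N$. The multipliers $\Lambda=(\lambda_k)$ lie in $\mathcal V^\perp=\{\Lambda:\sum_kp_k\lambda_k=0\}$. We write $P_L$ for the orthogonal projection onto a subspace $L$, and set $P=P_{\mathcal V}$ and $Q=P_{\mathcal V^\perp}$.

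Let $F(u)=\sum_kp_kF_k^c(u_k)$ on $\operatorname{conv}(\mathcal X)^K$, and $F=+\infty$ elsewhere. Collecting all the constraints gives

$$F(u)=\min\{c^\top w: Bu+Ew\ge h\}.\tag{2}$$

Problem (1) minimizes $F$ over $\mathcal V$. Its dual maximizes $\inf_u\{F(u)+\langle\Lambda,u\rangle\}$ over $\Lambda\in\mathcal V^\perp$. A constant is *structural* if it depends only on $B$, $E$, $\mathcal V$ and the probabilities. In particular, it does not depend on $c$, $h$, the weights or the starting point.

Let $S_P$ be the set of primal solutions, and let $S_D$ be the set of negatives of dual solutions. By linear programming duality, $S_D$ is a nonempty polyhedron and

$$S_P\times S_D=\{(x,y)\in\mathcal V\times\mathcal V^\perp: y\in\partial F(x)\}.\tag{3}$$

Also, $v\in\partial F(u)$ if and only if there is a *certificate* $(w,\pi)$ with

$$Bu+Ew\ge h,\quad \pi\ge0,\quad \pi^\top(Bu+Ew-h)=0,\quad E^\top\pi=c,\quad v=-B^*\pi.\tag{4}$$

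Here $B^*$ is the adjoint of $B$, and $w$ can be any minimizer in (2).

Besides polyhedral calculus [20, Sections 19 and 23], we use two known results.

* **Hoffman's bound** [11]. The distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times the violation of the system. The constant depends only on the coefficient matrix.
* **The proximal point method** [8]. Let $f$ be a closed proper convex function on a Euclidean space, with a minimizer. Let $\xi^\nu$ minimize $f+\frac{\alpha_\nu}2\|\cdot-\xi^{\nu-1}\|^2$, with $\alpha_\nu>0$. Then the distance from $\xi^\nu$ to each minimizer is non-increasing, and so is $\alpha_\nu\|\xi^\nu-\xi^{\nu-1}\|$. If $\sum1/\alpha_\nu=\infty$, the sequence converges to a minimizer. Otherwise its steps are summable, so it converges in every case.

### 1.2 Research Motivations and Contributions

The proof in [13] measures the primal and dual errors together, with the dual error divided by the weight. This measure can grow when the weight drops, and it loses control of the multipliers when the weight tends to infinity. It also gives no rate. Under Assumption 1 we prove the following.

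1. There is a structural $\theta<1$ such that the primal iterates converge whenever $\alpha_{\nu+1}\ge\theta\alpha_\nu$. The limit is optimal if $\sum\alpha_\nu=\sum1/\alpha_\nu=\infty$. The weights may vanish, oscillate forever, or jump upward by arbitrary factors (Theorem 1).
2. If the weights are also bounded, or also satisfy $\alpha_{\nu+1}\le\alpha_\nu/\theta$, then the primal and dual errors are $O(\theta^\nu)$. No uniqueness or nondegeneracy of solutions is assumed (Theorem 1).
3. For non-decreasing weights, the exact condition for primal and dual convergence to optimality on every instance is $\sum1/\alpha_\nu=\infty$ together with $\alpha_\nu^{1/\nu}\to1$ (Theorem 2).

These results contain Theorem 1 of [13] for polyhedral models. They say nothing about non-polyhedral convex hulls, or about the heuristic that solves integer subproblems.

Section 2 reviews earlier work. Section 3 proves the convergence theorem, Section 4 derives the exact conditions on the weights, and Section 5 concludes.

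## 2 Literature Review

Rockafellar and Wets [21] prove convergence for a constant weight, and obtain a linear rate in the linear-quadratic case. Increasing weights are used by Mulvey and Vladimirou [19] and, with no upper bound, in the heuristic of Crainic et al. [6].

The PHA is a case of the Alternating Direction Method of Multipliers (ADMM) and of Douglas–Rachford splitting. For these methods, He et al. [9], Lorenz and Tran-Dinh [16] and Atenas et al. [1] prove convergence for weights with summable changes and a positive finite limit. Atenas et al. [2] obtain a linear rate under an error bound, provided the weights themselves converge linearly. Zhang et al. [24] treat an inexact PHA with uniformly bounded metrics and summable changes, with a linear rate under metric subregularity. Xiao and Razaviyayn [23] allow sublinear total variation within a compact interval; they assume bounded iterates and estimate the best residual. All these works cover more general problems than ours. None of the convergence results just described covers weights that tend to zero, tend to infinity, or change by a fixed factor at every iteration.

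Unbounded non-decreasing weights are analyzed by Lin et al. [15] for a linearized method with bounded subgradients, where the condition $\sum1/\alpha_\nu=\infty$ already appears as necessary and sufficient. Aybat and Iyengar [3] use unbounded weights for stable principal component pursuit. In our setting the constraints make subgradients unbounded, and the multipliers require a second condition.

For constant weights, Boley [5] describes the phases of linear convergence and of constant steps that ADMM goes through on linear and quadratic programs. Liang et al. [14] show that the local rate on nondegenerate polyhedral problems is an angle cosine that does not involve the weight. Lu and Yang [17] obtain a local rate for a related primal-dual method without nondegeneracy. Propositions 3 and 6 adapt this picture to moving weights.

Lemma 2 uses a norm adapted to finitely many hyperplanes. This device comes from the theory of the polyhedral Skorokhod problem; see Dupuis and Ishii [7] and Krejčí and Vladimirov [12]. Proposition 2 is close in spirit to the perturbation bound of Sharifnassab et al. [22] for subgradient flows of piecewise linear functions. We prove the versions that we need.

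## 3 Dynamic Progressive Hedging Algorithm

We first state the algorithm. We then prove primal convergence, and finally linear convergence of both sequences. The argument is divided into seven propositions, which Theorem 1 puts together.

### 3.1 Algorithm

**Algorithm 1 (DPHA).** Given $\hat x^0\in\mathbb R^N$, $\Lambda^0\in\mathcal V^\perp$ and weights $\alpha_\nu>0$, repeat for $\nu=1,2,\dots$:

1. For each $k$, let $x_k^\nu$ minimize $F_k^c(x)+(\lambda_k^{\nu-1})^\top x+\frac{\alpha_\nu}2\|x-\hat x^{\nu-1}\|^2$ over $\operatorname{conv}(\mathcal X)$.
2. Set $\hat x^\nu=\sum_kp_kx_k^\nu$.
3. Set $\lambda_k^\nu=\lambda_k^{\nu-1}+\alpha_\nu(x_k^\nu-\hat x^\nu)$.

The *standard start* of [13] takes $\Lambda^0=0$ and lets $\hat x^0$ be the average of minimizers of the separate scenarios. We allow any start. We study the infinite sequence and omit the test that stops when the scenario solutions agree, since the average may still be moving at that point.

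Put $u^\nu=(x_1^\nu,\dots,x_K^\nu)$ and $y^\nu=-\Lambda^\nu$. The iteration is equivalent to

$$v^\nu:=y^{\nu-1}-\alpha_\nu(u^\nu-\hat x^{\nu-1})\in\partial F(u^\nu),\qquad \hat x^\nu=Pu^\nu,\qquad y^\nu=Qv^\nu.\tag{5}$$

The primal and dual residuals $a^\nu=Qu^\nu$ and $b^\nu=Pv^\nu$ satisfy

$$\hat x^\nu=\hat x^{\nu-1}-b^\nu/\alpha_\nu,\qquad y^\nu=y^{\nu-1}-\alpha_\nu a^\nu.\tag{6}$$

We measure the step, the residual, and (for $\nu\ge2$) the change of residual by

$$s_\nu=\frac{\|b^\nu\|}{\alpha_\nu},\qquad R_\nu^2=\|a^\nu\|^2+s_\nu^2,\qquad D_\nu^2=\|a^\nu-a^{\nu-1}\|^2+\frac{\|b^\nu-b^{\nu-1}\|^2}{\alpha_\nu^2}.$$

In Propositions 1 and 3–7 we assume that

$$\alpha_{\nu+1}\ge\theta\alpha_\nu\qquad\text{for all }\nu\ge1,\tag{7}$$

where $0<\theta<1$, and we set $\eta=\theta^{-2}-1$. The phrase "$\theta$ close to 1" means that $\theta$ exceeds a structural threshold smaller than 1.

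The first proposition extends the monotonicity of the residual, which is known for constant weights [10].

**Proposition 1.** *For $\nu\ge2$,*

$$R_\nu^2+D_\nu^2\le R_{\nu-1}^2+\eta s_{\nu-1}^2\le\theta^{-2}R_{\nu-1}^2.\tag{8}$$

*Proof.* Monotonicity of $\partial F$ gives $\langle u^\nu-u^{\nu-1},v^\nu-v^{\nu-1}\rangle\ge0$. By (6), this says

$$\langle a^\nu,a^\nu-a^{\nu-1}\rangle+\alpha_\nu^{-2}\langle b^\nu,b^\nu-b^{\nu-1}\rangle\le0.$$

Since $2\langle z,z-z'\rangle=\|z\|^2+\|z-z'\|^2-\|z'\|^2$, we get $R_\nu^2+D_\nu^2\le\|a^{\nu-1}\|^2+\|b^{\nu-1}\|^2/\alpha_\nu^2$. Now apply (7). $\square$

### 3.2 Primal Convergence

Inequality (8) still permits exponential growth. We exclude it by using the polyhedral structure twice. The first use rests on two lemmas, proved in Appendix A.1.

**Lemma 1.** *There is a finite family $\mathcal C$ of polyhedral cones, depending only on $B$ and $E$, with the following property. If $v\in\partial F(u)$ and $v'\in\partial F(u')$, then some $C\in\mathcal C$ contains $u-u'$ and satisfies $\langle g,v-v'\rangle\ge0$ for all $g\in C$.*

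**Lemma 2.** *There are a structural $\varepsilon_*>0$ and a norm $\|\cdot\|_*$ on $\mathcal V$, with $\|z\|\le\|z\|_*\le\sqrt2\|z\|$, such that every nonzero $z\in\mathcal V$ has a vector $g\in\mathcal V$ with these properties:*

*(i) if $z'\in\mathcal V$ and $\langle g,z'-z\rangle\ge0$, then $\|z'\|_*\ge\|z\|_*$;*

*(ii) $g$ belongs to every $C\in\mathcal C$ with $\operatorname{dist}(z,C)\le\varepsilon_*\|z\|$.*

For $\bar a\in Q(\operatorname{dom}F)$, define $f_{\bar a}(\xi)=F(\xi+\bar a)$ on $\mathcal V$. This function is proper and polyhedral. It is bounded below by $F_{\rm opt}+\langle y^*,\bar a\rangle$ for any $y^*\in S_D$, so it has a minimizer. The next result shows that the DPHA follows the proximal point method for $f_{\bar a}$, with an error that does not accumulate.

**Proposition 2.** *There is a structural $\kappa>0$ such that the following holds for arbitrary positive weights. Let $m\ge0$, $\bar a\in Q(\operatorname{dom}F)$ and $\xi^m=\hat x^m$. For $\nu>m$, let $\xi^\nu$ minimize $f_{\bar a}+\frac{\alpha_\nu}2\|\cdot-\xi^{\nu-1}\|^2$ over $\mathcal V$. Then*

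$$\|\hat x^\nu-\xi^\nu\|\le\kappa\max_{m<l\le\nu}\|a^l-\bar a\|\qquad(\nu>m).$$

*Proof.* Set $\kappa=\sqrt2/\varepsilon_*$ and $z^\nu=\hat x^\nu-\xi^\nu$. Since $z^m=0$, it suffices to show that

$$\|z^\nu\|_*\le\max\{\|z^{\nu-1}\|_*,\ \kappa\|a^\nu-\bar a\|\}.$$

This is clear if $\varepsilon_*\|z^\nu\|\le\|a^\nu-\bar a\|$, so suppose the opposite.

The polyhedral sum rule gives $v'\in\partial F(\xi^\nu+\bar a)$ with $\xi^\nu=\xi^{\nu-1}-Pv'/\alpha_\nu$. Let $C$ be the cone of Lemma 1 for the pairs $(u^\nu,v^\nu)$ and $(\xi^\nu+\bar a,v')$. It contains $z^\nu+a^\nu-\bar a$. By Lemma 2(ii), it therefore contains the vector $g$ associated with $z^\nu$. Hence

$$\langle g,z^{\nu-1}-z^\nu\rangle=\langle g,v^\nu-v'\rangle/\alpha_\nu\ge0,$$

and Lemma 2(i) gives $\|z^\nu\|_*\le\|z^{\nu-1}\|_*$. $\square$

The second use of the structure shows that a residual that changes slowly must be near one of finitely many values.

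For each pair $v\in\partial F(u)$, fix a certificate (4). The *label* of the pair is the set $I$ of rows of $Bu+Ew\ge h$ that hold with equality. Let $M$ be the number of subsets of rows, and define

$$L_I=\{d:\ (Bd+Ee)_i=0\text{ for all }i\in I,\text{ for some }e\}.$$

If $(u,v)$ and $(u',v')$ both have label $I$, then $u-u'\in L_I$. Moreover $v-v'\in L_I^\perp$, because $\langle v-v',d\rangle=(\pi'-\pi)^\top(Bd+Ee)$ and $\pi'-\pi$ is supported on $I$. Therefore the vectors

$$a_I=P_{L_I^\perp\cap\mathcal V^\perp}u,\qquad b_I=P_{L_I\cap\mathcal V}v$$

depend only on the instance and on the label. We consider only labels that some pair has. If $I=I_\nu$ is the label of $(u^\nu,v^\nu)$, then $a_I$ and $b_I$ are orthogonal projections of $a^\nu$ and $b^\nu$, so

$$\|a^\nu\|^2=\|a_I\|^2+\|a^\nu-a_I\|^2,\qquad\|b^\nu\|^2=\|b_I\|^2+\|b^\nu-b_I\|^2.\tag{9}$$

Write $\Omega_n=\sum_{l=n+1}^{n+M}D_l^2$.

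**Proposition 3.** *Suppose $\theta^M\ge1/2$. There is a structural $\Gamma\ge1$ such that, for every $n\ge1$, some $j\in(n,n+M]$ satisfies*

$$\|a^j-a_I\|^2+\|b^j-b_I\|^2/\alpha_j^2\le\Gamma\,\Omega_n,\qquad I=I_j.$$

*Proof.* Two indices $i<j$ in $[n,n+M]$ have the same label $I$. All sums below run over $i<l\le j$. Put $\Delta=\sum D_l$, so that $\Delta^2\le M\Omega_n$. For $i\le l\le j$ we have $\alpha_l\le2\alpha_j$, and thus

$$\|a^l-a^j\|\le\Delta,\qquad\|b^l-b^j\|\le2\alpha_j\Delta.\tag{10}$$

Since $v^i-v^j\in L_I^\perp$ and $u^i-u^j\in L_I$, equation (6) gives

$$\operatorname{dist}\Big(\sum\alpha_la^l,L_I^\perp\Big)\le\|b^i-b^j\|\le\Delta\sum\alpha_l,\qquad \operatorname{dist}\Big(\sum \frac{b^l}{\alpha_l},L_I\Big)\le\|a^i-a^j\|\le\Delta.$$

Divide the first inequality by $\sum\alpha_l$, and the second by $\sum1/\alpha_l\ge1/\alpha_j$. Together with (10), this yields

$$\operatorname{dist}(a^j,L_I^\perp)\le2\Delta,\qquad\operatorname{dist}(b^j,L_I)\le3\alpha_j\Delta.$$

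On $\mathcal V$, the seminorms $\operatorname{dist}(\cdot,L_I\cap\mathcal V)$ and $\operatorname{dist}(\cdot,L_I)$ have the same kernel, so they are equivalent. The same holds on $\mathcal V^\perp$ with $L_I^\perp$. Hence $\|a^j-a_I\|\le2\kappa'\Delta$ and $\|b^j-b_I\|\le3\kappa'\alpha_j\Delta$ for a structural $\kappa'\ge1$. Take $\Gamma=13\kappa'^2M$. $\square$

The next proposition is the main step. By (8), the residual can only rise slowly. During a long rise it must be almost constant for a while, and so it must be near one of the values $\|a_I\|$. It therefore cannot cross a gap between these values.

**Proposition 4.** *For each $\varepsilon>0$ there is $\theta_\varepsilon<1$, depending only on $\varepsilon$ and structural constants, such that the following holds when $\theta\ge\theta_\varepsilon$. If $1\le m<n$ and $\{\hat x^{m-1},\dots,\hat x^n\}$ has diameter at most $\delta>0$, then*

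$$R_n^2\le R_m^2+\varepsilon\delta^2.$$

*Proof.* Let $\gamma=\varepsilon/(2M+2)$. Choose an integer $\ell\ge1$ with $8/\ell^2\le\gamma/2$, and put $J=\ell+M+1$. Choose $\theta_\varepsilon$ so that $\theta\ge\theta_\varepsilon$ implies

$$\theta^J\ge1/2,\qquad(2\Gamma+16\ell)J\eta\le\gamma/2.\tag{11}$$

Suppose the conclusion fails. There are at most $M$ numbers $\|a_I\|^2$, so $[R_m^2,R_m^2+\varepsilon\delta^2]$ contains an open interval $(t,t+2\gamma\delta^2)$ free of them. Let $n'$ be the first index in $(m,n]$ with $R_{n'}^2\ge t+2\gamma\delta^2$. Let $m'$ be the last index in $[m,n')$ with $R_{m'}^2\le t+\gamma\delta^2$. Then

$$t+\gamma\delta^2<R_l^2<t+2\gamma\delta^2\qquad(m'<l<n').\tag{12}$$

Summing (8) and using $s_l\le\delta$, we obtain

$$\gamma\delta^2+\sum_{l=m'+1}^{n'}D_l^2\le(n'-m')\eta\delta^2.$$

In particular, $n'-m'\ge\gamma/\eta\ge J$. The range $(m',n']$ thus contains at least $(n'-m')/(2J)$ disjoint blocks of $J$ consecutive indices. On one of them, say $(r,r+J]$, the sum of $D_l^2$ is at most $2J\eta\delta^2$.

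Apply Proposition 3 at the index $r+\ell$. It gives $j$ with $r+\ell<j<r+J$ such that

$$\|a^j-a_I\|^2\le2\Gamma J\eta\delta^2,\qquad I=I_j.$$

We now bound $s_j$. For $j-\ell<l\le j$ we have $\alpha_l\le2\alpha_j$, and the Cauchy–Schwarz inequality gives

$$\|b^l-b^j\|\le2\alpha_j\sum_{i=j-\ell+1}^jD_i\le2\alpha_j\delta\sqrt{2\ell J\eta}.$$

Over these indices, $\sum b^l/\alpha_l=\hat x^{j-\ell}-\hat x^j$ has norm at most $\delta$, while $\sum1/\alpha_l\ge\ell/(2\alpha_j)$. So a weighted average of these $b^l$ has norm at most $2\alpha_j\delta/\ell$. It follows that $s_j\le2\delta/\ell+2\delta\sqrt{2\ell J\eta}$.

By (9) and (11),

$$0\le R_j^2-\|a_I\|^2=\|a^j-a_I\|^2+s_j^2\le\Big(2\Gamma J\eta+\frac8{\ell^2}+16\ell J\eta\Big)\delta^2\le\gamma\delta^2.$$

Together with (12), this places $\|a_I\|^2$ in $(t,t+2\gamma\delta^2)$, a contradiction. $\square$

Proposition 2 bounds the movement of $\hat x^\nu$ by the residual. Proposition 4 bounds the growth of the residual by an arbitrarily small multiple of that movement. We now combine them.

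**Proposition 5.** *For $\theta$ close to 1, the sequence $u^\nu$ converges. Its limit is feasible for (1) if $\sum\alpha_\nu=\infty$, and optimal if also $\sum1/\alpha_\nu=\infty$.*

*Proof.* Put $\Gamma_1=6M(M+\sqrt{\Gamma M})$ and $\varepsilon=(6\kappa\Gamma_1)^{-2}$. We require $\theta\ge\theta_\varepsilon$ and $\eta\le\varepsilon$. Fix $(x^*,y^*)\in S_P\times S_D$.

*Step 1: the residuals are bounded.* Let $\bar R_n=\max_{l\le n}R_l$ and $d_0=1+\|\hat x^0-x^*\|$. Proposition 2 with $m=0$ and $\bar a=0$ gives $\|\hat x^l-x^*\|\le d_0+\kappa\bar R_n$ for $0\le l\le n$. Since $\varepsilon\le1/(16\kappa^2)$, Proposition 4 gives

$$\bar R_n^2\le R_1^2+4\varepsilon(d_0+\kappa\bar R_n)^2\le R_1^2+\frac{d_0^2}{2\kappa^2}+\frac{\bar R_n^2}2.$$

So $R_\nu$ is bounded, and by (8) so is $D_\nu$.

*Step 2: an oscillation bound.* Let $d>0$ and $m\ge1$, and suppose that $D_l\le2d$ for all $l>m$. We claim that $\{a^\nu:\nu\ge m\}$ has diameter at most $\Gamma_1d$, and that some tail of $\hat x^\nu$ has diameter at most $3\kappa\Gamma_1d$.

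Put $\rho=2d(M+\sqrt{\Gamma M})$. By Proposition 3, each $a^\nu$ with $\nu\ge m$ is within $\rho$ of some point $a_I$. The points assigned to consecutive indices are within $3\rho$ of each other. There are at most $M$ assigned points, so any two are joined by a chain of at most $M-1$ such links. The diameter is therefore at most $3\rho(M-1)+2\rho\le\Gamma_1d$.

By Proposition 2 with $\bar a=a^m$, the sequence $\hat x^\nu$ stays within $\kappa\Gamma_1d$ of a convergent sequence. This proves the claim.

*Step 3: convergence.* Suppose $d:=\limsup D_\nu>0$. This number is finite by Step 1. By Step 2, a tail of $\hat x^\nu$ has diameter at most $\delta=3\kappa\Gamma_1d$, and $\varepsilon\delta^2=d^2/4$. Proposition 4 then gives

$$\limsup R_\nu^2\le\liminf R_\nu^2+d^2/4.$$

By (8), $D_\nu^2\le R_{\nu-1}^2-R_\nu^2+d^2/4$ for large $\nu$. Hence $d^2\le d^2/2$, which is impossible.

Thus $D_\nu\to0$, and Step 2 applies with every $d>0$. Both $a^\nu$ and $\hat x^\nu$ are Cauchy sequences. Call their limits $a^\infty$ and $\bar x$.

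*Step 4: the limit.* Suppose $\sigma_\nu=\sum_{l\le\nu}\alpha_l\to\infty$. By (6), $y^\nu/\sigma_\nu\to-a^\infty$ and $\|b^\nu\|/\sigma_\nu\le s_\nu\to0$. Therefore

$$0\le\langle u^\nu-x^*,v^\nu-y^*\rangle/\sigma_\nu\longrightarrow-\|a^\infty\|^2.$$

So $a^\infty=0$, and $\bar x$ is feasible because $\operatorname{dom}F$ is closed.

If also $\sum1/\alpha_\nu=\infty$, then the proximal sequence for $f_0$ started at any $\hat x^m$ converges to a point of $S_P$. Proposition 2 gives $\operatorname{dist}(\bar x,S_P)\le\kappa\sup_{l>m}\|a^l\|$, and the right side tends to zero as $m\to\infty$. $\square$

### 3.3 Linear Convergence

A large upward jump of the weight can displace the multipliers. We account for future jumps through

$$A_n=\sup_{l\ge n}\theta^{\,l-n}\alpha_l\ \ge\ \alpha_n.\tag{13}$$

These numbers are either all finite or all infinite, and we set $1/\infty=0$.

Let $\beta>0$ be a lower bound for the nonzero numbers among all $\|a_I\|$ and $\|b_I\|$. It depends only on the instance. Call $j$ a *drift index* if

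$$R_j^2<2\big(\|a_I\|^2+\|b_I\|^2/\alpha_j^2\big),\qquad I=I_j.\tag{14}$$

At such an index $a_I$ or $b_I$ is nonzero, so (9) gives $\max\{1,\alpha_j\}R_j\ge\beta$.

**Proposition 6.** *Let $\theta$ be close to 1, and let $n\ge1$.*

*(i) If $(n,n+M]$ contains no drift index, then $R_{n+M}\le\theta^{2M}R_n$.*

*(ii) If $A_n<\infty$ and $4\max\{1,A_n\}R_n<\beta$, then $(u^\nu,y^\nu)$ converges to a point of $S_P\times S_D$ with error $O(\theta^\nu)$.*

*Proof.* We require $\theta^{-6M}\le1+1/(8\Gamma)$, which implies $\theta^M\ge1/2$. By (8), the residual at most doubles within $M$ iterations.

(i) Take $j$ from Proposition 3. Since (14) fails, (9) gives $R_j^2\le2\Gamma\Omega_n$, and so $R_{n+M}^2\le8\Gamma\Omega_n$. Iterating (8) gives $R_{n+M}^2+\Omega_n\le\theta^{-2M}R_n^2$. Hence

$$\Big(1+\frac1{8\Gamma}\Big)R_{n+M}^2\le\theta^{-2M}R_n^2,$$

which proves (i).

(ii) We show by induction on $i\ge0$ that $R_{n+iM}\le\theta^{2iM}R_n$. Assume this for $i$, and let $j\in(n+iM,n+(i+1)M]$. Then $R_j\le2\theta^{2iM}R_n$ and $\alpha_j\le2\theta^{-iM}A_n$, so

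$$\max\{1,\alpha_j\}R_j\le4\theta^{iM}\max\{1,A_n\}R_n<\beta.$$

No such $j$ is a drift index, and (i) completes the induction.

The same estimate shows that $R_\nu$ and $\alpha_\nu R_\nu$ are $O(\theta^\nu)$. Hence so are $a^\nu$, $b^\nu$ and the increments in (6). It follows that $\hat x^\nu$ and $u^\nu$ converge to some $\bar x\in\mathcal V$, and that $y^\nu$ and $v^\nu$ converge to some $\bar y\in\mathcal V^\perp$, with errors $O(\theta^\nu)$. The graph of $\partial F$ is closed, so (3) applies to $(\bar x,\bar y)$. $\square$

To reach the hypothesis of part (ii), we show that the residuals are summable. The proof uses the measure of [13], with distances to the solution sets.

**Proposition 7.** *Let $\theta$ be close to 1. If $u^\nu\to\bar x\in S_P$, then $\sum R_\nu<\infty$.*

*Proof.* Put $e_\nu=\operatorname{dist}(\hat x^\nu,S_P)$ and $g_\nu=\operatorname{dist}(y^\nu,S_D)$. For a given $\nu$, let $x^*$ and $y^*$ be the points of $S_P$ and $S_D$ nearest to $\hat x^{\nu-1}$ and $y^{\nu-1}$. Set

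$$G_\nu=\langle u^\nu-x^*,v^\nu-y^*\rangle\ge0.$$

*Step 1: two error bounds.* We claim that, for large $\nu$,

$$g_\nu\le\kappa_1\|b^\nu\|,\qquad e_\nu\le C_1(G_\nu+R_\nu),\tag{15}$$

where $\kappa_1$ is structural and $C_1$ depends on the instance.

Since $F$ is polyhedral, $\partial F(u)\subseteq\partial F(\bar x)$ for $u$ near $\bar x$. So $v^\nu\in\partial F(\bar x)$ for large $\nu$. Let $\bar I$ be the active set of a minimizer in (2) at $\bar x$. By (4),

$$\partial F(\bar x)=\{-B^*\pi:\ \pi\ge0,\ E^\top\pi=c,\ \pi_i=0\text{ for }i\notin\bar I\}.$$

By (3), adding the equation $PB^*\pi=0$ describes $S_D$. Hoffman's bound, taken over the finitely many possible sets $\bar I$, gives $\operatorname{dist}(v^\nu,S_D)\le\kappa_1\|Pv^\nu\|$ with $\kappa_1$ structural. Projecting onto $\mathcal V^\perp$ gives the first bound.

The polyhedron $S_D$ is the sum of a bounded set and its recession cone. Each recession direction $r$ is normal to $\operatorname{dom}F$ at $\bar x$, so $\langle r,a^\nu\rangle=\langle r,u^\nu-\bar x\rangle\le0$. Hence $\langle y^*,a^\nu\rangle\le C_0\|a^\nu\|$, with $C_0$ independent of $y^*$. Therefore

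$$F(u^\nu)-F_{\rm opt}\le\langle v^\nu,u^\nu-x^*\rangle=G_\nu+\langle y^*,a^\nu\rangle\le G_\nu+C_0R_\nu.$$

Hoffman's bound for the system $Bu+Ew\ge h$, $c^\top w\le F_{\rm opt}$, $Qu=0$ now gives the second bound.

*Step 2: descent.* By (5),

$$(\hat x^{\nu-1}-x^*)+(y^{\nu-1}-y^*)/\alpha_\nu=(u^\nu-x^*)+(v^\nu-y^*)/\alpha_\nu.$$

Taking squared norms,

$$e_{\nu-1}^2+\frac{g_{\nu-1}^2}{\alpha_\nu^2}\ge e_\nu^2+\frac{g_\nu^2}{\alpha_\nu^2}+R_\nu^2+\frac{2G_\nu}{\alpha_\nu}.$$

Let $Z_\nu=(e_\nu^2+\theta^{-2}g_\nu^2/\alpha_\nu^2)^{1/2}$, and require $\eta\kappa_1^2\le1/2$. By (7), the left side is at most $Z_{\nu-1}^2$. By (15), $\eta g_\nu^2/\alpha_\nu^2\le R_\nu^2/2$. So, for large $\nu$,

$$Z_{\nu-1}^2-Z_\nu^2\ge\frac{R_\nu^2}2+\frac{2G_\nu}{\alpha_\nu}.\tag{16}$$

*Step 3: the drift indices.* Since $a^\nu\to0$, equation (9) gives $a_{I_\nu}=0$ for large $\nu$. By (14), a large drift index $j$ therefore satisfies $\alpha_jR_j\le\sqrt2\max_I\|b_I\|$. At these indices, the right side of (16) is at least a fixed positive multiple of $R_j(R_j+G_j)$. By (15), $Z_j+R_j$ is at most a fixed multiple of $R_j+G_j$. So there is $\zeta\in(0,1]$ with

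$$Z_{j-1}^2\ge Z_j^2+2\zeta R_j(Z_j+R_j)\ge(Z_j+\zeta R_j)^2$$

at all large drift indices. As $Z_\nu$ is eventually non-increasing, $\sum_{j\text{ drift}}R_j<\infty$.

*Step 4: all indices.* By Proposition 6(i), and because the residual at most doubles within $M$ iterations,

$$R_{n+M}\le\theta^{2M}R_n+2\sum_{\substack{n<j\le n+M\\ j\text{ drift}}}R_j.$$

Summing over $n\le n'$ gives

$$(1-\theta^{2M})\sum_{n\le n'}R_n\le\sum_{n\le M}R_n+2M\sum_{j\text{ drift}}R_j$$

for every $n'$. $\square$

We can now state the main result.

**Theorem 1.** *Under Assumption 1 there is a structural $\theta\in(0,1)$ with the following property. Run Algorithm 1 from any start, with positive weights such that $\alpha_{\nu+1}\ge\theta\alpha_\nu$ for all large $\nu$.*

*(a) The averages $\hat x^\nu$ and all the scenario solutions $x_k^\nu$ converge.*

*(b) If $\sum\alpha_\nu=\infty$, they have a common limit $x^*$, which is feasible for (1). If also $\sum1/\alpha_\nu=\infty$, then $x^*$ is optimal.*

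*(c) If $\sum\alpha_\nu=\sum1/A_\nu=\infty$, with $A_\nu$ as in (13), then $x^*$ is optimal and there is a dual optimal $\Lambda^*$ such that*

$$\max_k\|x_k^\nu-x^*\|+\|\Lambda^\nu-\Lambda^*\|=O(\theta^\nu).$$

*The hypothesis of (c) holds if $\sum\alpha_\nu=\sum1/\alpha_\nu=\infty$ and the weights either are bounded or satisfy $\alpha_{\nu+1}\le\alpha_\nu/\theta$ for all large $\nu$. The constant in $O(\cdot)$ may depend on the instance, the start and the weights.*

*Proof.* Choose $\theta$ so that Propositions 5, 6 and 7 apply. The start is arbitrary, so we may discard finitely many iterations and assume (7). Parts (a) and (b) are then Proposition 5.

In (c), the inequality $A_\nu\ge\alpha_\nu$ gives $\sum1/\alpha_\nu=\infty$. So $x^*$ is optimal, and $\sum R_\nu<\infty$ by Proposition 7. Since $\sum1/A_\nu=\infty$, we must have $\liminf A_\nu R_\nu=0$. As $R_\nu\to0$, Proposition 6(ii) applies at some index.

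Finally, if the weights are bounded, so is $A_\nu$. If $\alpha_{\nu+1}\le\alpha_\nu/\theta$ for large $\nu$, then $A_\nu=\alpha_\nu$ for large $\nu$. $\square$

The theorem concerns the realized weights, so they may be computed from the iterates. For example, for any $L>0$, every rule that keeps them in $[\theta L,L]$ gives linear convergence, however often it switches.

The proofs use only the form (2) and the fact that $\mathcal V$ is a subspace. Theorem 1 therefore also holds for solvable multi-stage linear programs on a finite scenario tree, with $P$ given by conditional expectations.

## 4 Sequences of Weights

We now determine which sequences work on every instance. We begin with the obstructions.

### 4.1 Examples

**Proposition 8.** *Each of the following occurs on an instance with two equally likely scenarios and the standard start.*

*(i) If $\sum\alpha_\nu<\infty$ or $\sum1/\alpha_\nu<\infty$, there is an instance on which $\hat x^\nu$ stays away from the optimal solution.*

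*(ii) If the weights are non-decreasing and $\limsup\alpha_\nu^{1/\nu}>1$, there is an instance with bounded $\mathcal X$ on which $\Lambda^\nu$ is unbounded.*

*(iii) For each $\rho\in(0,1)$, there are an instance and periodic weights with values in $\{\rho,1\}$ for which $\hat x^\nu$ is unbounded.*

*Proof.* See Appendix A.1. $\square$

Part (iii) shows that no single $\theta<1$ serves all matrices in Theorem 1. Polyhedrality is also needed for the rate: with $K=1$, $F(x)=x^2/2$ and $\alpha_\nu=\nu$, the iteration gives $\hat x^\nu=\hat x^0/(\nu+1)$.

### 4.2 Exact Conditions

**Theorem 2.** *Fix a sequence of positive weights. Below, "always" means on every instance satisfying Assumption 1 and from every start.*

*(a) Suppose $\liminf\alpha_{\nu+1}/\alpha_\nu\ge1$. Then $\hat x^\nu$ always converges to an optimal solution if and only if $\sum\alpha_\nu=\sum1/\alpha_\nu=\infty$.*

*(b) Suppose $\alpha_{\nu+1}/\alpha_\nu\to1$. Then $(\hat x^\nu,\Lambda^\nu)$ always converges to an optimal primal-dual pair if and only if $\sum\alpha_\nu=\sum1/\alpha_\nu=\infty$.*

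*(c) Suppose the weights are non-decreasing. Then $(\hat x^\nu,\Lambda^\nu)$ always converges to an optimal primal-dual pair if and only if*

$$\sum_\nu1/\alpha_\nu=\infty\qquad\text{and}\qquad\alpha_\nu^{1/\nu}\to1.$$

*When the conditions in (b) or (c) hold, the error is $O(\theta^\nu)$, with $\theta$ as in Theorem 1.*

*Proof.* Necessity follows from Proposition 8(i) and (ii), since non-decreasing weights have $\liminf\alpha_\nu^{1/\nu}\ge1$. Sufficiency in (a) and (b) follows directly from Theorem 1.

In (c), the series $\sum\alpha_\nu$ diverges, and $C=\sup_l\theta^{l/2}\alpha_l$ is finite. Splitting the supremum in (13) at $l=2n$ gives

$$A_n\le\alpha_{2n}+C\le(1+C/\alpha_1)\,\alpha_{2n}.$$

By monotonicity, $\sum_n1/\alpha_{2n}\ge\frac12\sum_{\nu\ge2}1/\alpha_\nu=\infty$. So Theorem 1(c) applies. $\square$

Neither condition in (c) implies the other. The weights $\nu^2$ satisfy only the second. Weights that repeatedly jump to $2^\nu$ at the current index $\nu$, and then stay there for $2^\nu$ iterations, satisfy only the first. For these, the primal iterates always converge to an optimal solution, while the multipliers can be unbounded.

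Geometric growth makes $\sum1/\alpha_\nu$ finite, so it fails on some instance. On a fixed instance, however, sufficiently slow geometric growth is exact.

**Corollary 1.** *Fix an instance, a start and $\alpha_1>0$. There is $\gamma>1$ such that, whenever $1/\gamma\le\alpha_{\nu+1}/\alpha_\nu\le\gamma$ for all $\nu$, the pair $(\hat x^\nu,\Lambda^\nu)$ converges to an optimal primal-dual pair with error $O(\theta^\nu)$.*

*Proof.* For the constant weight $\alpha_1$, Theorem 1 gives an index $n$ with $4\max\{1,\alpha_n\}R_n<\beta$. A proximal map is jointly continuous in its argument and its weight, so $R_n$ is continuous in $(\alpha_2,\dots,\alpha_n)$. The strict inequality therefore persists when $\gamma$ is close enough to 1. If also $\gamma\le1/\theta$, then (7) holds and $A_n=\alpha_n$. Apply Proposition 6(ii). $\square$

### 4.3 Connection with the Subgradient Algorithm

Lagos [13, Section 5.1] contrasts the vanishing steps of the subgradient algorithm with the weights of the DPHA, which are there kept away from zero and infinity. Under Assumption 1 this distinction is unnecessary. By Theorem 2(b), the weights $L\nu^r$ work on every instance exactly when $-1\le r\le1$, and they then give linear convergence. This includes the usual subgradient steps $L/\sqrt\nu$.

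The multipliers also tolerate arbitrary downward jumps of the weight.

**Corollary 2.** *Under Assumption 1 there is a structural $\theta'\in(0,1)$ such that $\Lambda^\nu$ converges whenever $\alpha_{\nu+1}\le\alpha_\nu/\theta'$ for all large $\nu$. The limit is dual optimal if $\sum\alpha_\nu=\sum1/\alpha_\nu=\infty$.*

*Proof.* The conjugate of $F$ is

$$F^*(v)=\min\{-h^\top\pi:\ \pi\ge0,\ E^\top\pi=c,\ B^*\pi=-v\}.$$

It has the form (2), with matrices that do not involve $c$ or $h$. Its set of minimizers over $\mathcal V^\perp$ is $S_D$. The inclusion in (5) can be written as

$$u^\nu=\hat x^{\nu-1}-\alpha_\nu^{-1}(v^\nu-y^{\nu-1})\in\partial F^*(v^\nu).$$

This is iteration (5) for $F^*$, the subspace $\mathcal V^\perp$ and the weights $1/\alpha_\nu$, with $\hat x^\nu$ and $y^\nu$ exchanged. Apply Proposition 5 after discarding finitely many iterations. $\square$

## 5 Conclusions and Future Work

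For solvable stochastic linear programs, the primal iterates of the DPHA converge as long as the weight never drops by more than a structural factor in one iteration. Divergence of $\sum\alpha_\nu$ and $\sum1/\alpha_\nu$ makes the limit optimal. A further restriction on upward jumps gives linear convergence of the primal and dual iterates. The conditions are exact for non-decreasing weights, and for weights whose consecutive ratios tend to 1.

Our proof counts all active sets, so its $\theta$ is exponentially close to 1 in the number of constraints and is not a practical tuning value. The criteria in Theorem 2 can be checked without knowing $\theta$. It would be useful to estimate the best $\theta$ for network matrices, and to bound the number of iterations before the linear phase begins. Piecewise linear-quadratic costs, inexact subproblems and integer subproblems are not treated here.

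## A Appendix

### A.1 Mathematical Proofs

*Proof of Lemma 1.* For each vector $\sigma$ of signs $\pm1$, one for each row, let

$$C_\sigma=\{g:\ \sigma_i(Bg+Ee)_i\ge0\text{ for all }i,\text{ for some }e\}.$$

This is a projection of a polyhedral cone, so it is a polyhedral cone.

Take certificates $(w,\pi)$ and $(w',\pi')$ for the two pairs, with slack vectors $r=Bu+Ew-h$ and $r'=Bu'+Ew'-h$. Complementarity gives

$$(\pi_i'-\pi_i)(r_i-r_i')=\pi_i'r_i+\pi_ir_i'\ge0.$$

So we can choose $\sigma_i$ with $\sigma_i(r_i-r_i')\ge0$ and $\sigma_i(\pi_i'-\pi_i)\ge0$. Then $u-u'\in C_\sigma$, with $e=w-w'$. Since $E^\top(\pi'-\pi)=0$, each $g\in C_\sigma$ and its vector $e$ satisfy

$$\langle g,v-v'\rangle=(\pi'-\pi)^\top(Bg+Ee)\ge0.\qquad\square$$

*Proof of Lemma 2.* Choose a finite set $\mathcal N$ of unit vectors such that every cone in $\mathcal C$ is an intersection of half-spaces $\{\langle n,\cdot\rangle\ge0\}$ with $n\in\mathcal N$. Let $\mathcal L$ consist of $\mathcal V$ and its intersections with any collection of the hyperplanes $n^\perp$. Let $\gamma\in(0,1]$ be a lower bound for the nonzero numbers $\|P_Ln\|$, where $L\in\mathcal L$ and $n\in\mathcal N$. Define

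$$t_d=(\gamma/8)^d,\qquad\varepsilon_*=t_{\dim\mathcal V},\qquad\|z\|_*^2=\max_{L\in\mathcal L}\,(1+t_{\dim L}^2)\|P_Lz\|^2.$$

This is a norm on $\mathcal V$, and $\|z\|\le\|z\|_*\le\sqrt2\|z\|$.

Given $z\ne0$, let $L$ attain the maximum, and put $d=\dim L\ge1$ and $g=P_Lz\neq0$. If $\langle g,z'-z\rangle\ge0$, then $\|g\|^2\le\langle g,z'\rangle\le\|g\|\,\|P_Lz'\|$. This proves (i).

For (ii), note that $\|z\|^2\le(1+t_d^2)\|g\|^2$. Hence $\|z-g\|\le t_d\|g\|$ and $\varepsilon_*\|z\|\le\sqrt2\,t_d\|g\|$.

Suppose $g\notin C$. Then $\langle n,g\rangle<0$ for one of the vectors $n$ that define $C$. So $P_Ln\ne0$, and $L'=L\cap n^\perp$ is a member of $\mathcal L$ of dimension $d-1$. By the maximality of $L$,

$$\langle n,g\rangle^2=\|P_Ln\|^2\big(\|g\|^2-\|P_{L'}z\|^2\big)\ge\gamma^2\,\frac{t_{d-1}^2-t_d^2}{1+t_{d-1}^2}\,\|g\|^2\ge\frac{\gamma^2t_{d-1}^2}4\|g\|^2=16t_d^2\|g\|^2.$$

Every $e$ with $\|e\|\le\varepsilon_*\|z\|$ therefore satisfies

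$$\langle n,z+e\rangle\le(-4+1+\sqrt2)\,t_d\|g\|<0.$$

Thus $\operatorname{dist}(z,C)>\varepsilon_*\|z\|$. $\square$

*Proof of Proposition 8.* (i) Take $\mathcal X=\mathbb R$, $F_1^c(x)=\gamma|x-1|$ and $F_2^c(x)=2\gamma|x+1|$, with $\gamma>0$. The optimal solution is $-1$, and the standard start is $\hat x^0=0$.

Suppose $\sum1/\alpha_\nu<\infty$. Since $\|b^\nu\|\le3\gamma/2$, equation (6) gives $|\hat x^\nu|\le1/2$ for all $\nu$ when $\gamma$ is small.

Suppose instead that $\sum\alpha_\nu<\infty$, and take $\gamma\ge\sum\alpha_\nu$. The optimality conditions of the subproblems give, by induction,

$$x_1^\nu=1,\qquad x_2^\nu=-1,\qquad\hat x^\nu=0,\qquad\lambda_1^\nu=-\lambda_2^\nu=\sum_{l\le\nu}\alpha_l.$$

For (ii) and (iii), let $N=2$, $0<\varphi\le\pi/4$ and $\mu\ge0$. Scenario 1 is feasible at the points $(t,t\tan\varphi)$, and scenario 2 at the points $(t,-t\tan\varphi)$. In both, the cost is $\mu t\tan\varphi$.

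First take $\mathcal X=\mathbb R^2$. By symmetry, the iteration preserves the form

$$\hat x^\nu=(t^\nu,0),\qquad\lambda_2^\nu=-\lambda_1^\nu=(0,\mu+\omega^\nu).$$

The point $x_1^\nu=(t^\nu,t^\nu\tan\varphi)$ is the projection of $(t^{\nu-1},\omega^{\nu-1}/\alpha_\nu)$ onto the line of scenario 1. This gives

$$\begin{pmatrix}t^\nu\\ \omega^\nu/\alpha_\nu\end{pmatrix}=\cos\varphi\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}\begin{pmatrix}t^{\nu-1}\\ \omega^{\nu-1}/\alpha_\nu\end{pmatrix}.\tag{17}$$

For a constant weight, this is the known scaled rotation for two lines [4].

(ii) Choose $\varphi$ with $\cos^2\varphi\cdot\limsup\alpha_\nu^{1/\nu}>1$. Take $\mathcal X=[-1,1]^2$ and $0<\mu\le\alpha_1\tan\varphi$. The standard start is $(t^0,\omega^0)=(-1,-\mu)$. Since the weights are non-decreasing, the solution of (17) satisfies

$$|t^\nu|\le\cos\varphi\,\sqrt{1+\mu^2/\alpha_1^2}\le1\qquad(\nu\ge1).$$

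The minimizers computed without the box thus lie in it, and (17) describes the algorithm.

The linear map $(t^0,\omega^0)\mapsto(\alpha_\nu t^\nu,\omega^\nu)$ defined by (17) does not depend on $\mu$. Its determinant is $\alpha_\nu\cos^{2\nu}\varphi$, which is unbounded. Two different values of $\mu$ give linearly independent starts. For at least one of them, $(\alpha_\nu t^\nu,\omega^\nu)$ is therefore unbounded.

If $\omega^\nu$ were bounded, the second row of (17) would bound $\alpha_\nu t^{\nu-1}$, and the first row would then bound $\alpha_\nu t^\nu$. So $\omega^\nu$, and with it $\Lambda^\nu$, is unbounded.

(iii) Take $\mathcal X=\mathbb R^2$, $\mu=0$ and $\varphi=\pi/(2m)$. Since $\cos^{2m}(\pi/(2m))\to1$, we can choose $m\ge2$ with $\cos^{2m}\varphi>\rho$. Every feasible point minimizes its scenario, so $(t^0,\omega^0)=(1,0)$ is a standard start.

Alternate $m$ iterations of weight 1 with $m$ iterations of weight $\rho$. By (17), the first block sends $(t,\omega)=(t,0)$ to $(0,-t\cos^m\varphi)$. The second block sends this to $(-t\rho^{-1}\cos^{2m}\varphi,\,0)$. Each period therefore multiplies $|t|$ by the same factor, which is larger than 1. $\square$
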